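Claude

*Autonomous unpublished manuscript*

Research article

# The optimal accuracy exponent for semidefinite relaxations of the convex envelope of a sum of linear ratios

**Abstract:** This paper studies the worst-case size of a semidefinite relaxation that approximates, within $\epsilon$, the convex envelope of a sum of $p$ linear ratios over a polytope. Here $p\ge2$ is fixed, the last denominator is normalized to 1, and the other numerators and denominators take values in $[1,2]$. The second-order cone relaxation of Zhang, Gao, Qiao and Sun yields size $O(m\epsilon^{-(p-1)/2})$ for $m$ constraints. We prove, without any complexity assumption, that this exponent is optimal. For every $\delta>0$ and all small $\epsilon$, some instance with $O(\log^4(1/\epsilon))$ variables and constraints requires a linear matrix inequality of order at least $\epsilon^{-(p-1)/2+\delta}$. We first prove a lifting theorem for positive semidefinite rank that loses nothing in the exponent. We then construct nonnegative quartics of almost full sum-of-squares degree on large finite grids, and encode them by linear ratios. As a by-product, for every $\delta>0$ there is a degree $\Delta$ such that exact semidefinite formulations of degree-$\Delta$ optimization over $\{0,1\}^n$ have order at least $2^{(1-\delta)n}$ for large $n$.

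**Keywords:** global optimization; fractional program; SOCP relaxation; semidefinite relaxation; positive semidefinite rank

**Mathematics Subject Classification:** 90C32, 90C22, 90C26, 68Q17

## 1. Introduction

We are concerned with the sum-of-linear-ratios problem

$$
(\mathrm{SLR})\ \begin{cases}\min\ \varphi(x)=\displaystyle\sum_{i=1}^{p}\frac{c_i^\top x+d_i}{e_i^\top x+f_i}\\ \text{s.t. }\ x\in X:=\{x\in\mathbb R^n\mid Ax\le b\},\end{cases}
$$

in which $p\ge2$, $A\in\mathbb R^{m\times n}$, $X$ is a nonempty polytope, and every denominator is positive on $X$.

The problem arises in economics and finance [1] and in computer vision [2]. A single ratio reduces to a linear program by the Charnes–Cooper transformation [3], but two ratios already give an NP-hard problem [4]. Most global methods therefore combine convex relaxations with branch and bound (B&B).

These methods have advanced in two directions. The dimension of the branching space has dropped from $n$ [2, 5] to $p$ [6, 7] and then to $p-1$ [8]. The relaxations have also become stronger. Shen et al. [9] and Zhang et al. [10] use second-order cone programming (SOCP), and the iteration bound of [10] grows like $\epsilon^{-(p-1)/2}$ in the tolerance $\epsilon$. He et al. [11] convexify fractional terms by means of moment hulls and copositive programming. It is natural to ask whether a more ingenious relaxation, with further variables and larger cones, can lower the exponent $(p-1)/2$.

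Lower bounds on the size of relaxations rest on the factorization theorems of Yannakakis [12] and Gouveia et al. [13]. For linear formulations, Kwan et al. [14] found low-dimensional polytopes whose extension complexity is almost their number of vertices. For semidefinite formulations, a counting argument of Briët et al. [15] gives 0/1 polytopes in $\mathbb R^n$ that need order about $2^{n/4}$. Lee et al. [16] related semidefinite size to sum-of-squares degree, with a loss of a factor of about two in the exponent. Recently, a bound $2^{\Omega(n)}$ was proved for the perfect matching polytope [17], and Kothari and Lin [18] proved a bound $\exp(\Omega(n/\log^2n))$ for approximating constraint satisfaction problems; see also [19]. To our knowledge, these works do not determine the constant in the exponent, and our question is about that constant.

In this paper we show that the exponent cannot be lowered. We consider relaxations whose constraints remain $\epsilon$-accurate when the last numerator is changed. The constraints of [10], imposed on a uniform grid of boxes, have this property (Theorem 1). For fixed $p$ and $\delta>0$, we construct instances with bounded data and size polylogarithmic in $1/\epsilon$ on which every such semidefinite relaxation has order at least

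$$\epsilon^{-(p-1)/2+\delta}$$

(Theorem 6). This is a bound on formulations. It does not bound the running time of a search that adapts to one given objective.

The proof gives two results of wider scope. First, if a fixed nonnegative function of sum-of-squares degree $d$ is composed with index functions of length $B$, the resulting matrix has positive semidefinite rank $B^d$ up to logarithmic factors (Corollary 1). This removes the loss in [16]. Second, for 0–1 polynomial optimization of large fixed degree, no exact semidefinite formulation is substantially smaller than the list of all $2^n$ points (Theorem 5). This is an unconditional counterpart, for semidefinite formulations, of the strong exponential time hypothesis [20].

Three ideas come from earlier work. Treating the coordinates one at a time while controlling a weighted Gram matrix is the scheme of [17], which uses the Frobenius norm. The quaternionic quartic of Section 2.6 was studied by Ge and Tang [21]. Forcing many digits to be integral by one concave term goes back to Matsui [4]. The main new ingredients are a Schatten-norm estimate for square roots of random sums (Lemma 2) and the degree bound of Theorem 3.

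Section 2 defines the model, derives the upper bound and develops these ingredients. Section 3 constructs the hard instances, and Section 4 gives conclusions.

## 2. Theoretical framework

### 2.1. Equivalent problem and its relaxations

The Charnes–Cooper transformation with respect to the last denominator maps $X$ to a polytope and makes the last ratio linear. We may therefore take

$$\varphi(x)=\sum_{i=1}^{p-1}\frac{u_i(x)}{v_i(x)}+u_p(x)\tag{2.1}$$

with affine functions $u_i,v_i$. Changing the last numerator now means adding an affine function to $\varphi$. The instance is *normalized* if $1\le u_i,v_i\le2$ on $X$ for all $i<p$.

A set $R$ has a *semidefinite representation of order $r$* if it is a projection of a set defined by linear equations and one linear matrix inequality $\mathcal A(\cdot)\succeq0$ of order $r$. The number of auxiliary variables is unrestricted, and the coefficients are arbitrary real numbers. Several constraints are combined block-diagonally. Thus a linear inequality contributes 1 to the order, and a constraint $(\text{affine})^2\le\text{affine}$ contributes 2.

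**Definition 1.** A set $R\subseteq\mathbb R^n\times\mathbb R$ is an *$\epsilon$-relaxation* of (2.1) if

(i) $(x,\varphi(x))\in R$ for every $x\in X$;

(ii) for every affine function $g$ with $|g|\le1$ on $X$,

$$\inf_{(x,t)\in R}\big(t+g(x)\big)\ \ge\ \min_{x\in X}\big(\varphi(x)+g(x)\big)-\epsilon .$$

For example, if a convex underestimator of $\varphi$ on $X$ lies within $\epsilon$ of the convex envelope, then its epigraph is an $\epsilon$-relaxation.

### 2.2. SOCP relaxation and the upper bound

The following statement is the relaxation of [10], with all parameters $\alpha_i$ equal to 1, written in our model.

**Theorem 1.** *Every normalized instance with $m$ constraints has an SOCP-representable $\epsilon$-relaxation of order at most $(m+4p)K^{p-1}$, where $K=\lceil\sqrt{(p-1)/(16\epsilon)}\rceil$.*

*Proof.* On $X$ we have $2\le u_i/v_i+v_i\le3$. Divide $[2,3]^{p-1}$ into $K^{p-1}$ equal cubes $H=\prod_i[\underline\mu_i,\overline\mu_i]$. Let $R_H$ consist of the pairs $(x,t)$ with $x\in X$ and $t=\sum_{i<p}(\mu_i-v_i(x))+u_p(x)$, where $\mu\in H$ satisfies

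$$\Big(v_i(x)-\frac{\mu_i}2\Big)^2+u_i(x)\le\frac{(\underline\mu_i+\overline\mu_i)\mu_i-\underline\mu_i\overline\mu_i}{4},\qquad i<p.$$

This constraint is equivalent to

$$\frac{u_i}{v_i}+v_i-\mu_i\le\frac{(\overline\mu_i-\mu_i)(\mu_i-\underline\mu_i)}{4v_i},$$

whose right-hand side lies in $[0,1/(16K^2)]$. Taking $\mu_i=u_i/v_i+v_i$ shows that the sets $R_H$ cover the graph of $\varphi$. Moreover $t\ge\varphi(x)-\epsilon$ on each $R_H$. Hence the convex hull of their union is an $\epsilon$-relaxation. Each $R_H$ is a projection of a compact set described with order $m+4(p-1)$. Homogenizing the nonempty ones, as in [22], represents the hull with one further inequality for each cube. □

### 2.3. Relaxations and positive semidefinite rank

The *positive semidefinite rank* $\operatorname{rank}_{\rm psd}\mathcal M$ of a finite nonnegative matrix $\mathcal M$ is the least $r\ge1$ such that $\mathcal M(k,y)=\operatorname{tr}(P(k)Q(y))$ with $P(k),Q(y)\succeq0$ of order $r$. We need two standard facts (cf. [13, 15, 16]).

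**Lemma 1.** *(i) Let $R$ have a semidefinite representation of order $r$. For finitely many points $w_k\in R$ and affine functions $\ell_y$ that are nonnegative on $R$, the matrix $(\ell_y(w_k))$ has positive semidefinite rank at most $r+1$.*

*(ii) If $\operatorname{rank}_{\rm psd}\mathcal M\le r$, the factors can be chosen with $\operatorname{tr}P(k)\le r$ and $\operatorname{tr}Q(y)\le\max\mathcal M$.*

*Proof.* (i) Restrict the variables to the affine hull of the feasible set, and compress $\mathcal A$ to its range at a relative interior point. The system is then strictly feasible. Semidefinite duality gives $\ell_y=\operatorname{tr}(Q_y\mathcal A)+\gamma_y$ on the feasible set, with $Q_y\succeq0$ and $\gamma_y\ge0$. Evaluate at preimages of the $w_k$, and add a block of order 1 for $\gamma_y$.

(ii) Assume $\mathcal M\ne0$, and compress all factors to the sum of the ranges of the $P(k)$. Let $\bar P$ maximize the determinant on the convex hull of the $P(k)$. After a congruence, $\bar P=I$. First-order optimality gives $\operatorname{tr}(P(k)-I)\le0$, and $\operatorname{tr}Q(y)=\operatorname{tr}(\bar PQ(y))\le\max\mathcal M$. □

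### 2.4. Square roots of random sums

Let $\|Y\|_a$ denote the Schatten norm, that is, the $\ell_a$ norm of the singular values of $Y$. Throughout, $a\ge1$ is an integer, and $C$ denotes absolute constants. We use two classical results.

**(T)** Replacing the entries below the diagonal of a square matrix by zeros increases its norm $\|\cdot\|_{2a}$ by a factor of at most $Ca$ (Macaev's theorem; see [23, 24]).

**(K)** For symmetric matrices $A_k$ and independent uniform signs $\varepsilon_k$,

$$\mathbb E\Big\|\sum_k\varepsilon_kA_k\Big\|_{2a}^{2a}\le(2a-1)^a\operatorname{tr}\Big(\sum_kA_k^2\Big)^a$$

(the noncommutative Khintchine inequality [25, 26]).

By (T), every rectangular matrix $Y$ and all positive numbers $\alpha_i,\beta_j$ satisfy

$$\Big\|\Big(\frac{\beta_j}{\alpha_i+\beta_j}Y_{ij}\Big)_{ij}\Big\|_{2a}\le Ca\|Y\|_{2a}.\tag{2.2}$$

Indeed, $\beta_j/(\alpha_i+\beta_j)=\int_0^\infty\mathbf 1[\alpha_i\le\sigma\beta_j](1+\sigma)^{-2}d\sigma$. For fixed $\sigma$, place $Y$ in a square zero matrix indexed by its rows and columns together, sorted by the labels $\alpha_i$ and $\sigma\beta_j$ with rows first in case of a tie. Multiplication by the indicator is then a triangular truncation.

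We also use the inequality of Birman, Koplienko and Solomyak [27]:

$$\|S^{1/2}-T^{1/2}\|_{2a}^2\le\|S-T\|_a\qquad(S,T\succeq0).\tag{2.3}$$

To verify it, let $u$ be a unit eigenvector of $S^{1/2}-T^{1/2}$ with eigenvalue $\lambda$. Then $|u^\top(S-T)u|=|\lambda|\,u^\top(S^{1/2}+T^{1/2})u\ge\lambda^2$. Now sum the $a$th powers over an orthonormal eigenbasis.

**Lemma 2.** *Let $P_k\succeq0$ be finitely many matrices of the same order, and let $\xi_k$ be independent random variables in $[0,s]$ with mean 1. Put $W=\sum_kP_k$ and $S=\sum_k\xi_kP_k$. There is a square matrix $E$, depending on $(\xi_k)$, such that*

$$S=(W^{1/2}+E)^\top(W^{1/2}+E),\qquad\big(\mathbb E\|E\|_{2a}^{2a}\big)^{1/a}\le Cs^2a^3\Big(\sum_k\|P_k\|_a^a\Big)^{1/a}.$$

*Proof.* Restrict to the range of $W$, and choose an orthonormal basis in which $D=W^{1/2}$ is diagonal. Define symmetric matrices

$$(L_k)_{ij}=\frac{(P_k)_{ij}}{D_{ii}+D_{jj}},\qquad L=\sum_k(\xi_k-1)L_k .$$

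Then $DL+LD=S-W$, so $(D+L)^2=S+L^2$. Write $D+L=U(S+L^2)^{1/2}$ with $U$ orthogonal, and put $E=US^{1/2}-D$. This gives the required identity. Since $E=L+U\big(S^{1/2}-(S+L^2)^{1/2}\big)$, Eq (2.3) yields

$$\|E\|_{2a}\le2\|L\|_{2a}.\tag{2.4}$$

Let $(\xi_k')$ be an independent copy of $(\xi_k)$. By Jensen's inequality and symmetry, $\mathbb E\|L\|_{2a}^{2a}\le\mathbb E\|\sum_k\varepsilon_k(\xi_k-\xi_k')L_k\|_{2a}^{2a}$. Since $|\xi_k-\xi_k'|\le s$, (K) gives

$$\mathbb E\|L\|_{2a}^{2a}\le(2as^2)^a\operatorname{tr}\Big(\sum_kL_k^2\Big)^a=(2as^2)^a\|\operatorname{col}(L_k)\|_{2a}^{2a},\tag{2.5}$$

where $\operatorname{col}$ stacks matrices vertically. Next,

$$(L_k)_{ij}=\frac{D_{jj}}{D_{ii}+D_{jj}}(P_kD^{-1})_{ij},\qquad\operatorname{col}(P_kD^{-1})=\operatorname{diag}(P_k^{1/2})\operatorname{col}(P_k^{1/2}D^{-1}).$$

The last factor is an isometry, because $\sum_kD^{-1}P_kD^{-1}=I$. By Eq (2.2),

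$$\|\operatorname{col}(L_k)\|_{2a}^{2a}\le(Ca)^{2a}\|\operatorname{diag}(P_k^{1/2})\|_{2a}^{2a}=(Ca)^{2a}\sum_k\|P_k\|_a^a .$$

Together with Eqs (2.4) and (2.5), this proves the lemma. □

For large $a$, Lemma 2 says that the squared fluctuation of a suitable square root is comparable with the largest single summand. This is the source of the exact exponent below.

### 2.5. Lifting theorem

Let $Z$ be a set with $s$ elements. A function on $Z^N$, possibly vector-valued, has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. The *sum-of-squares degree* of $F:Z^N\to\mathbb R_{\ge0}$ is the least degree of a vector-valued $h$ with $F=\|h\|^2$.

Write $[B]=\{0,\dots,B-1\}$. The *lifted matrix* of $F$ is

$$F^{[B]}(k,y)=F\big(y_1(k_1),\dots,y_N(k_N)\big),$$

with rows $k\in[B]^N$ and columns $y=(y_1,\dots,y_N)$, where each $y_j$ is a map from $[B]$ to $Z$. We abbreviate the argument of $F$ to $y(k)$.

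**Theorem 2.** *Let $B\ge2$, $1\le d\le N$ and $r=\operatorname{rank}_{\rm psd}F^{[B]}$. There are vector-valued functions $h,g$ on $Z^N$ such that $\|h\|^2=F$, the degree of $g$ is less than $d$, and*

$$\max_z\|h(z)-g(z)\|^2\le r\,(\max F)\left(\frac{Cs^3N^2\ln^3B}{d^2B}\right)^d .\tag{2.6}$$

*Proof.* Take factors $P(k),Q(y)$ as in Lemma 1(ii). Put $a=\lceil\ln B\rceil$, so that $B^{1/a}\le e$. For a matrix-valued function $Y$ of some of the $k_j$ and $y_j$, let $\mathcal N(Y)=(\mathbb E\|Y\|_a^a)^{1/a}$, with all arguments independent and uniform. Then $\mathcal N(P)\le r$. Fix $\lambda>0$. For $\zeta\in Z$ put $\nu(\zeta)=(1,\lambda^{-1/2}\mathbf e_\zeta)\in\mathbb R^{1+s}$, where $\mathbf e_\zeta$ is the unit vector indexed by $\zeta$.

Starting from $P^{(0)}=P$, we construct positive semidefinite matrices $P^{(j)}(y_1,\dots,y_j,k_{j+1},\dots,k_N)$ such that

$$(\nu(\zeta)\otimes I)^\top P^{(j)}(\nu(\zeta)\otimes I)=\frac sB\sum_{k_j:\,y_j(k_j)=\zeta}P^{(j-1)}\qquad(\zeta\in Z),\tag{2.7}$$

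$$\mathcal N(P^{(j)})\le(1+\lambda\theta)\,\mathcal N(P^{(j-1)}),\qquad\theta=\frac{Cs^3\ln^3B}{B}.\tag{2.8}$$

Fix all arguments of $P^{(j-1)}$ except $k_j$. For each $\zeta$, apply Lemma 2 to the $B$ matrices $P^{(j-1)}/B$ and the variables $\xi_{k_j}=s\,\mathbf 1[y_j(k_j)=\zeta]$. The matrix $W$ is the same for all $\zeta$, and we obtain matrices $E_\zeta$ depending on $y_j$. Define

$$V=\big[\,W^{1/2},\ (\sqrt\lambda\,E_\zeta)_{\zeta\in Z}\,\big],\qquad P^{(j)}=V^\top V .$$

Since $V(\nu(\zeta)\otimes I)=W^{1/2}+E_\zeta$, Eq (2.7) holds. Moreover,

$$\|P^{(j)}\|_a=\|VV^\top\|_a\le\|W\|_a+\lambda\sum_\zeta\|E_\zeta\|_{2a}^2 .$$

Let $\varrho=(\mathbb E_{k_j}\|P^{(j-1)}\|_a^a)^{1/a}$. Then $\|W\|_a\le\varrho$, and Lemma 2 gives

$$\big(\mathbb E_{y_j}\|E_\zeta\|_{2a}^{2a}\big)^{1/a}\le Cs^2a^3B^{-1+1/a}\varrho .$$

By Minkowski's inequality, $(\mathbb E_{y_j}\|P^{(j)}\|_a^a)^{1/a}\le(1+\lambda\theta)\varrho$. Averaging the $a$th power over the fixed arguments proves Eq (2.8).

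For $z\in Z^N$ put $\nu(z)=\nu(z_N)\otimes\dots\otimes\nu(z_1)$. Iterating Eq (2.7) gives

$$(\nu(z)\otimes I)^\top P^{(N)}(y)(\nu(z)\otimes I)=\Big(\frac sB\Big)^N\sum_{k:\,y(k)=z}P(k).\tag{2.9}$$

Define a matrix $\Gamma\succeq0$ by its quadratic form

$$w^\top\Gamma w=\mathbb E_y\operatorname{tr}\big[Q(y)(w\otimes I)^\top P^{(N)}(y)(w\otimes I)\big].$$

By Eq (2.8) and the bound on $\operatorname{tr}Q(y)$, its operator norm is at most $r(\max F)(1+\lambda\theta)^N$. Each $k$ in Eq (2.9) satisfies $\operatorname{tr}(P(k)Q(y))=F(z)$, and the expected number of such $k$ is $(B/s)^N$. Hence $\nu(z)^\top\Gamma\nu(z)=F(z)$, and we take $h(z)=\Gamma^{1/2}\nu(z)$.

Each coordinate of $\nu(z)$ is $\lambda^{-l/2}$ times the indicator that certain $l$ coordinates of $z$ have prescribed values. Obtain $g$ from $h$ by setting to zero the coordinates of $\nu(z)$ with $l\ge d$. Then $g$ has degree less than $d$, and for every $\tau\ge1$,

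$$\frac{\|h(z)-g(z)\|^2}{r(1+\lambda\theta)^N}\le(\max F)\sum_{l\ge d}\binom Nl\lambda^{-l}\le(\max F)\,\tau^{-d}\Big(1+\frac\tau\lambda\Big)^N .$$

Choose $\lambda=d/(N\theta)$ and $\tau=d^2/(N^2\theta)$. If $\tau\ge1$, we get $\|h-g\|^2\le r(\max F)(e^2/\tau)^d$, which is Eq (2.6). If $\tau<1$, the same bound holds with $g=0$. □

**Corollary 1.** *Let $F$ be fixed, with sum-of-squares degree $d\ge1$. There are constants $c_F,C_F>0$ such that, for all $B\ge2$,*

$$c_F\,\frac{B^d}{\ln^{3d}B}\le\operatorname{rank}_{\rm psd}F^{[B]}\le C_FB^d .$$

*Proof.* The sums of squares of functions of degree less than $d$ form a closed cone, and this cone does not contain $F$. So the left-hand side of Eq (2.6) is bounded below by a positive constant depending only on $F$. For the upper bound, every column of $F^{[B]}$ is a sum of squares of functions of degree at most $d$ on $[B]^N$. These functions form a space of dimension $O(B^d)$, and Gram matrices in a basis of that space give a factorization. □

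### 2.6. A quartic of almost full sum-of-squares degree

To use Theorem 2 without loss, we need a function of bounded degree whose sum-of-squares degree is close to $N$. On the Boolean cube the sum-of-squares degree of such a function is at most $N/2+O(1)$ [28, 29]. We therefore work on a larger grid.

Let $\mathbb H$ denote the quaternions. For $w=(\alpha,\beta)\in\mathbb H^2\times\mathbb H^2=\mathbb R^{16}$, put

$$M(w)=|\alpha|^2|\beta|^2-|\bar\alpha_1\beta_1+\bar\alpha_2\beta_2|^2 .$$

This quartic form is nonnegative by the Cauchy–Schwarz inequality. It vanishes at every point $(\alpha,\alpha\kappa)$ with $\kappa\in\mathbb H$, and it equals 1 at $w_*=((1,0),(0,1))$. The next fact is known [21], and we include its short proof.

**Lemma 3.** *A complex polynomial of degree at most 2 on $\mathbb R^{16}$ that vanishes at all points $(\alpha,\alpha\kappa)$ is zero.*

*Proof.* Scaling $\alpha$ and $\kappa$ shows that each bihomogeneous part in $(\alpha,\beta)$ vanishes at these points. Taking $\kappa=1$ disposes of all parts except the bilinear part $\rho$. Polarizing $\rho(\alpha,\alpha\kappa)=0$ gives $\rho(\alpha,\beta\kappa)=-\rho(\beta,\alpha\kappa)$. In particular $\rho$ is skew, so $\rho(\alpha,\beta\kappa)=\rho(\alpha\kappa,\beta)$. For the quaternion units $\mathbf i,\mathbf j$ we obtain

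$$\rho(\alpha,\beta\mathbf{ij})=\rho(\alpha\mathbf j,\beta\mathbf i)=\rho(\alpha\mathbf{ji},\beta)=\rho(\alpha,\beta\mathbf{ji})=-\rho(\alpha,\beta\mathbf{ij}).$$

Hence $\rho=0$. □

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\chi_\zeta(w)=\exp(2\pi\mathrm i\,\zeta^\top w)$. Let $\mathcal Z=\{w\in\mathbb Z^{16}\mid M(w)=0\}$.

**Lemma 4.** *For every integer $J\ge1$ there is an integer $Q_J\ge1$ with the following property. If $H=\sum_{j=1}^J\chi_{\zeta_j}\rho_j$ vanishes on $\mathcal Z$, where $\zeta_j\in\mathbb T^{16}$ and the $\rho_j$ are polynomials of degree at most 2, then $H$ vanishes on $Q_J\mathbb Z^{16}$.*

*Proof.* Put $T=J+2$ and $Q_J=(4T^2)!$. For $\kappa\in\{1,\dots,T\}^4\subset\mathbb H$, consider the lattice

$$\mathcal L_\kappa=\{(\alpha,\alpha\kappa)\mid\alpha\in\mathbb Z^8\}\subset\mathcal Z .$$

If $\kappa\ne\kappa'$, then $\mathcal L_\kappa+\mathcal L_{\kappa'}$ contains all points $(0,\alpha(\kappa-\kappa'))$. Hence it contains $\{0\}\times|\kappa-\kappa'|^2\mathbb Z^8$, and therefore $|\kappa-\kappa'|^2\mathbb Z^{16}\supseteq Q_J\mathbb Z^{16}$.

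Call two indices equivalent if their characters agree on $Q_J\mathbb Z^{16}$. The characters of two inequivalent indices agree on at most one of the lattices $\mathcal L_\kappa$. Discard the at most $J^2$ values of $\kappa$ for which this happens.

Fix a remaining $\kappa$, and group the indices according to the restriction of their character to $\mathcal L_\kappa$. Distinct characters of a lattice are linearly independent over the polynomials. So the sum of the $\rho_j$ in each group vanishes on the real span of $\mathcal L_\kappa$. Each equivalence class $\mathcal C$ is a union of groups, so the same holds for $\rho_{\mathcal C}=\sum_{j\in\mathcal C}\rho_j$.

For fixed $\alpha\in\mathbb H^2$, the map $\kappa\mapsto\rho_{\mathcal C}(\alpha,\alpha\kappa)$ is a polynomial of degree at most 2 with at least $T^4-J^2>2T^3$ zeros in $\{1,\dots,T\}^4$. By the Schwartz–Zippel lemma it is identically zero. Lemma 3 gives $\rho_{\mathcal C}=0$ for every class, which proves the claim. □

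We next turn Lemma 4 into an inequality. For $H\in\ell^2(\mathbb Z^{16})$, put

$$\widehat H(\zeta)=\sum_wH(w)\chi_\zeta(-w),\qquad\|H\|_*^2=\sum_w(1+|w|)^{-21}|H(w)|^2 .$$

**Lemma 5.** *Let $w_0\in Q_J\mathbb Z^{16}$ and $\gamma>0$. There is an integer $K\ge1$ such that, for every $H\in\ell^2(\mathbb Z^{16})$ and every union $U$ of $J$ balls of radius $1/K$ in $\mathbb T^{16}$,*

$$|H(w_0)|^2\le\gamma\|H\|_*^2+K\sum_{w\in\mathcal Z,\ |w|\le K}|H(w)|^2+K\int_{\mathbb T^{16}\setminus U}|\widehat H|^2 .\tag{2.10}$$

*Proof.* Suppose that Eq (2.10) fails for every $K$, with $H_K$ and $U_K$, and normalize so that $|H_K(w_0)|=1$. Then $\|H_K\|_*^2\le1/\gamma$. Along a subsequence, the centers of the balls converge and $H_K$ converges pointwise to a function $H$. This function vanishes on $\mathcal Z$, and it satisfies $|H(w_0)|=1$ and $\|H\|_*<\infty$.

The $H_K$ have a common polynomial bound, so $\widehat H_K$ converges to $\widehat H$ in the sense of distributions. Since $\int_{\mathbb T^{16}\setminus U_K}|\widehat H_K|^2\le1/K$, the distribution $\widehat H$ is supported on at most $J$ points. It is therefore a finite combination of derivatives of point masses. This means that $H=\sum_j\chi_{\zeta_j}\rho_j$, with at most $J$ distinct frequencies and nonzero polynomials $\rho_j$.

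We claim that $\deg\rho_j\le2$. For each $j'\ne j$, choose a coordinate vector $\mathbf e$ with $\chi_{\zeta_{j'}}(\mathbf e)\ne\chi_{\zeta_j}(\mathbf e)$, and apply a high power of the operator

$$H\mapsto H(\cdot+\mathbf e)-\chi_{\zeta_{j'}}(\mathbf e)H .$$

This removes term $j'$, preserves the degree of term $j$, and keeps $\|\cdot\|_*$ finite. We are left with a polynomial $\rho$ of degree $\deg\rho_j$ such that $\sum_{|w|\le L}|\rho(w)|^2=O(L^{21})$. This sum has order $L^{16+2\deg\rho}$, so the claim follows. Lemma 4 now gives $H(w_0)=0$, a contradiction. □

Fix $\eta\in(0,1/2]$ and put $G=\lceil64/\eta\rceil$. Let $\lambda_i=(1,i,\dots,i^{15})^\top$ for $i=1,\dots,G$. Any 16 of these vectors are linearly independent. For $N=Gt$ with $t$ even, let $\Lambda$ be the $16\times N$ matrix containing $t$ copies of each column $\lambda_i$. The coordinates that carry $\lambda_i$ form *group $i$*. Define

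$$F(z)=M(\Lambda z)+c,\qquad z\in Z^N,\quad Z=\{-q,\dots,q\}.\tag{2.11}$$

**Theorem 3.** *There are an integer $q\ge1$ and a number $c\in(0,1]$, depending only on $\eta$, such that the following holds for all sufficiently large multiples $N$ of $2G$. If $h,g$ are vector-valued functions on $Z^N$, $\|h\|^2=F$, and $g$ has degree at most $(1-\eta)N$, then $\max_z\|h(z)-g(z)\|\ge N^{-9}$.*

*Proof.* **Step 1 (Few frequencies).** For $\omega>0$, call a point of $\mathbb T$ *small* if it is within $\omega$ of 0. Let $\Omega\subset\mathbb T^N$ consist of the points with at least $\eta N/2$ small coordinates. We claim that there are $J$ and $C_1$, depending only on $\eta$, such that for every $\xi\in\mathbb T^N$ the set

$$U_\xi=\{\zeta\in\mathbb T^{16}\mid\xi+\Lambda^\top\zeta\in\Omega\}$$

is covered by $J$ balls of radius $C_1\omega$.

Let $A_i$ be the set of $\sigma\in\mathbb T$ for which $\xi_j+\sigma$ is small for at least $\eta t/4$ indices $j$ of group $i$. Points of $A_i$ at distance greater than $2\omega$ use disjoint sets of indices. So $A_i$ is covered by at most $4/\eta$ arcs of radius $2\omega$.

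If $\zeta\in U_\xi$, the groups with $\lambda_i^\top\zeta\notin A_i$ supply at most $\eta N/4$ small coordinates. Hence $\lambda_i^\top\zeta\in A_i$ for at least $\eta G/4\ge16$ groups. For each set $I$ of 16 groups, the map $\zeta\mapsto(\lambda_i^\top\zeta)_{i\in I}$ is a finite covering of $\mathbb T^{16}$. The preimage of a product of 16 of our arcs is therefore covered by boundedly many balls of radius $O(\omega)$. The numbers of choices of $I$ and of the arcs are bounded in terms of $\eta$, which proves the claim.

**Step 2 (Choice of constants).** Put $w_0=Q_J|\det(\lambda_1,\dots,\lambda_{16})|\,w_*$. Then $M(w_0)\ge1$, and $w_0$ lies in the lattice generated by the $\lambda_i$. Choose $\gamma>0$ with

$$\gamma\sum_{w\in\mathbb Z^{16}}(1+|w|)^{-21}(M(w)+1)\le\frac18 .$$

The series converges because $21-4>16$. Take $K$ from Lemma 5 and put $\omega=1/(C_1K)$. Choose $c\in(0,1]$ with $cK\cdot\#\{w\in\mathbb Z^{16}\mid|w|\le K\}\le1/8$.

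Let $\psi=(2q+1)^{-1/2}\mathbf 1_Z$. Then $|\widehat\psi|^2$ is a Fejér kernel, a probability density on $\mathbb T$ that concentrates at 0 as $q\to\infty$. Choose $q$ so that its mass $\tau$ outside the small points satisfies $\tau^{\eta/2}\le1/8$. None of these choices depends on $N$.

**Step 3 (The distribution of $\Lambda z$).** Let $\Pi(w)$ be the probability that $\Lambda z=w$ when $z$ is uniform on $Z^N$. Then

$$\Pi(w)=\int_{\mathbb T^{16}}\phi(\zeta)^t\chi_\zeta(-w)\,d\zeta,\qquad\phi(\zeta)=\prod_{i=1}^G\frac1{2q+1}\sum_{l\in Z}\chi_\zeta(l\lambda_i).$$

Since $\phi$ is real and $t$ is even, $\Pi(w)\le\Pi(0)$ for all $w$. The vector $\Lambda z$ takes $O(N^{16})$ values, so $\Pi(0)\ge c_1N^{-16}$ with $c_1=c_1(\eta)>0$.

As $t\to\infty$, the probability density $\phi^t/\Pi(0)$ concentrates on the set $\{|\phi|=1\}$. On that set $\chi_\zeta(\lambda_i)=1$ for all $i$, so $\chi_\zeta(w_0)=1$. Thus $\Pi(w_0)\ge\Pi(0)/2$ for large $N$.

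**Step 4 (Fourier mass outside $\Omega$).** Put $\Psi(z)=\prod_j\psi(z_j)$, and regard $h\Psi$ as a function on $\mathbb Z^N$. For $\xi\in\mathbb T^N$ define

$$H_\xi(w)=\sum_{z:\,\Lambda z=w}h(z)\Psi(z)\chi_\xi(-z).$$

Then

$$\widehat{H_\xi}(\zeta)=\widehat{h\Psi}(\xi+\Lambda^\top\zeta),\qquad\int_{\mathbb T^N}\|H_\xi(w)\|^2d\xi=\Pi(w)(M(w)+c).$$

Apply Eq (2.10) to each component of $H_\xi$ with the cover of Step 1, and enlarge the last domain of integration to the complement of $U_\xi$. Sum over the components and integrate over $\xi$. By Steps 2 and 3,

$$\frac{\Pi(0)}2\le\frac{\Pi(0)}8+\frac{\Pi(0)}8+K\int_{\mathbb T^N\setminus\Omega}\|\widehat{h\Psi}\|^2 .$$

Consequently, with $c_2=c_2(\eta)>0$,

$$\|\widehat{h\Psi}\|_{L^2(\mathbb T^N\setminus\Omega)}\ge c_2N^{-8}.\tag{2.12}$$

**Step 5 (Functions of lower degree).** Suppose that $\max\|h-g\|<N^{-9}$. Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform distribution on $Z^N$. Since $\max F=O(N^4)$, we have $\|g\|_2=O(N^2)$. Expanding in a product orthonormal basis whose factors include the constant function gives an orthogonal decomposition $g=\sum_Ig_I$. Here $|I|\le(1-\eta)N$, and $g_I$ depends only on the coordinates in $I$.

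The function $\|\widehat{g_I\Psi}(\xi)\|^2$ has integral $\|g_I\|_2^2$. It is the product of a function of $(\xi_j)_{j\in I}$ and $\prod_{j\notin I}|\widehat\psi(\xi_j)|^2$. Outside $\Omega$, more than $\eta N/2$ of the coordinates $j\notin I$ are not small. A union bound gives

$$\int_{\mathbb T^N\setminus\Omega}\|\widehat{g_I\Psi}\|^2\le2^N\tau^{\eta N/2}\|g_I\|_2^2\le4^{-N}\|g_I\|_2^2 .$$

Also $\sum_I\|g_I\|_2\le2^{N/2}\|g\|_2$. Using Parseval's identity for $(h-g)\Psi$, we get

$$\|\widehat{h\Psi}\|_{L^2(\mathbb T^N\setminus\Omega)}\le N^{-9}+O(2^{-N/2}N^2).$$

For large $N$ this contradicts Eq (2.12). □

## 3. Hard instances

### 3.1. Zero-one polynomial optimization

The lifted matrix of (2.11) has $B^N$ rows, and its ordinary rank is only $O(N^4B^4)$. Theorems 2 and 3 show that its positive semidefinite rank is close to the number of rows.

**Theorem 4.** *For every $\eta\in(0,1/2]$ there is $B_0\ge2$ such that, for every $B\ge B_0$ and all sufficiently large multiples $N$ of $2G$, the function $F$ of Theorem 3 satisfies*

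$$\operatorname{rank}_{\rm psd}F^{[B]}\ge B^{(1-2\eta)N}.$$

*Proof.* Apply Theorem 2 with $s=2q+1$ and $d=\lfloor(1-\eta)N\rfloor+1\ge N/2$. Choose $B_0$ so that $4Cs^3\ln^3B\le B^{\eta/2}$ for $B\ge B_0$. With Theorem 3 this gives

$$N^{-18}\le r\cdot O(N^4)\cdot B^{-(1-\eta/2)(1-\eta)N}.$$

Since $(1-\eta/2)(1-\eta)\ge1-3\eta/2$, the conclusion follows for large $N$. □

Optimizing a polynomial of degree at most $\Delta$ over $\{0,1\}^n$ is the same as optimizing a linear function over

$$\mathcal P_{n,\Delta}=\operatorname{conv}\Big\{\Big(\prod_{i\in I}x_i\Big)_{1\le|I|\le\Delta}\ \Big|\ x\in\{0,1\}^n\Big\}.$$

Listing the vertices gives a linear representation of order $2^n$.

**Theorem 5.** *For every $\delta>0$ there is $\Delta$ such that, for all sufficiently large $n$, every semidefinite representation of $\mathcal P_{n,\Delta}$ has order at least $2^{(1-\delta)n}$.*

*Proof.* Take $\eta<\min\{\delta,1\}/2$, a power of two $B=2^l\ge B_0$, and $\Delta=4l$. Let $N$ be the largest multiple of $2G$ with $lN\le n$. Encode each $k_j\in[B]$ by $l$ of the binary variables. Every column of $F^{[B]}$ is then a polynomial of degree at most $\Delta$ that is nonnegative on $\{0,1\}^n$. It therefore defines a nonnegative affine function on $\mathcal P_{n,\Delta}$. By Lemma 1(i) and Theorem 4, the order $r$ satisfies $r+1\ge2^{(1-2\eta)(n-2Gl)}$. □

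### 3.2. Sum-of-linear-ratios problems

We now store the $N$ digits in the $p-1$ nonconstant denominators.

**Problem 1.** Let $B\ge2$ and $N=(p-1)\ell\ge4$. The variable $x$ consists of a probability vector $x_I$ on $[B]^I$ for each set $I\subseteq\{1,\dots,N\}$ with $1\le|I|\le4$. The polytope $X$ is defined by requiring that $x_I$ be the marginal of $x_{I'}$ whenever $I\subset I'$.

For a function of at most four digits $k_j$, let $\mathbb E_x$ denote its expectation under the corresponding probability vector. Extend $\mathbb E_x$ term by term to sums of such functions. The result is affine in $x$. Put $\gamma=1/(5B)$ and, for $i=1,\dots,p-1$,

$$V_i=1+\sum_{j=1}^{\ell}\gamma^jk_{(i-1)\ell+j},\qquad v_i(x)=\mathbb E_xV_i,\qquad u_i(x)=\mathbb E_xV_i^2 .$$

The problem is

$$\begin{cases}\min\ \varphi(x)=\displaystyle\sum_{i=1}^{p-1}\frac{u_i(x)}{v_i(x)}-\sum_{i=1}^{p-1}v_i(x)\\ \text{s.t. }\ x\in X.\end{cases}$$

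Termwise bounds give $1\le v_i\le5/4$ and $1\le u_i\le25/16$, so the instance is normalized. It has $O(N^4B^4)$ variables and constraints. Each $k\in[B]^N$ defines a point $x^k\in X$ consisting of point masses, and $\varphi(x^k)=0$.

**Lemma 6.** *For every $x\in X$,*

$$\varphi(x)\ge\frac{\gamma^{2\ell}}4\sum_{j=1}^N\operatorname{Var}_x(k_j).$$

*Proof.* Draw $(k_j,k_l)$ and $(k_j',k_l')$ independently from $x_{\{j,l\}}$. Since the digits are integers in $[B]$,

$$|\operatorname{Cov}_x(k_j,k_l)|=\tfrac12\big|\mathbb E(k_j-k_j')(k_l-k_l')\big|\le\tfrac B2\,\mathbb E(k_j-k_j')^2=B\operatorname{Var}_x(k_j).$$

Using this bound for $j<l$, we obtain

$$u_1-v_1^2=\sum_{j,l\le\ell}\gamma^{j+l}\operatorname{Cov}_x(k_j,k_l)\ge\Big(1-\frac{2B\gamma}{1-\gamma}\Big)\sum_{j\le\ell}\gamma^{2j}\operatorname{Var}_x(k_j).$$

The factor in parentheses is at least $1/2$. The same estimate holds for each $i<p$. Finally, $\varphi=\sum_{i<p}(u_i-v_i^2)/v_i$ and $v_i\le2$. □

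**Theorem 6.** *Fix $p\ge2$ and $\delta>0$. For every sufficiently small $\epsilon>0$ there is a normalized instance of SLR with $p$ ratios for which every semidefinite representation of every $\epsilon$-relaxation has order at least*

$$\epsilon^{-(p-1)/2+\delta}.$$

*The instance has $O(\log^4(1/\epsilon))$ variables and constraints, and its coefficients are rational numbers of $O(\log(1/\epsilon))$ bits. The implied constants depend only on $p$ and $\delta$.*

*Proof.* Choose $\eta$ small and then $B\ge B_0$ large, so that

$$\frac{p-1}2\,(1-2\eta)\frac{\ln B}{\ln(5B)}>\frac{p-1}2-\delta.\tag{3.1}$$

Consider Problem 1 with $\ell$ a multiple of $2G$, and let $F=M(\Lambda z)+c$ be as in Theorem 3. Expand $M(\Lambda z)$ as a sum of $N^4$ terms, one for each ordered quadruple of coordinates. On $Z^N$ each term is bounded in absolute value by a constant $C_2=C_2(\eta)\ge1$.

For a column $y$ of $F^{[B]}$, define the affine function

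$$g_y(x)=\mathbb E_xM(\Lambda y(k)).$$

Then $|g_y|\le C_2N^4$ on $X$, and $g_y(x^k)=M(\Lambda y(k))\ge0$.

Given $x\in X$, let $\hat k_j$ be a most likely value of the $j$th digit. For two independent samples $k_j,k_j'$ of that digit,

$$\Pr(k_j\ne\hat k_j)\le\Pr(k_j\ne k_j')\le2\operatorname{Var}_x(k_j).$$

So each of the $N^4$ terms of $g_y(x)$ differs from the corresponding term of $g_y(x^{\hat k})$ by at most $4C_2\sum_j\operatorname{Var}_x(k_j)$. Hence

$$g_y(x)\ge-4C_2N^4\sum_j\operatorname{Var}_x(k_j).$$

Put $\tau_\ell=\gamma^{2\ell}/(16C_2N^4)$. By Lemma 6,

$$\varphi+\tau_\ell g_y\ge0\quad\text{and}\quad|\tau_\ell g_y|\le1\qquad\text{on }X.\tag{3.2}$$

Now let $\ell$ be the largest multiple of $2G$ with $c\,\tau_\ell\ge\epsilon$. As $\epsilon\to0$,

$$\ell=(1+o(1))\frac{\ln(1/\epsilon)}{2\ln(5B)},\tag{3.3}$$

which gives the stated size of the instance.

Let $R$ be an $\epsilon$-relaxation with a representation of order $r$. By Definition 1(ii) and Eq (3.2), each affine function

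$$(x,t)\mapsto t/\tau_\ell+g_y(x)+c$$

is nonnegative on $R$. By Definition 1(i), the points $(x^k,0)$ belong to $R$, and the value of this function at $(x^k,0)$ is $F^{[B]}(k,y)$. Lemma 1(i) and Theorem 4 give

$$r+1\ge B^{(1-2\eta)(p-1)\ell}.$$

By Eqs (3.1) and (3.3), $r\ge\epsilon^{-(p-1)/2+\delta}$ for all sufficiently small $\epsilon$. □

Theorems 1 and 6 show that $(p-1)/2$ is the least exponent $\vartheta$ for which all normalized instances with $p$ ratios have semidefinite $\epsilon$-relaxations of order $\operatorname{poly}(m,n)\,\epsilon^{-\vartheta}$.

**Remark 1.** The lower bound also covers subdivision schemes. Suppose that $R$ in Definition 1 is a finite union of sets represented with orders $r_1,r_2,\dots$. Assign each point $(x^k,0)$ to one piece and apply Lemma 1(i) to each piece. The block-diagonal sum of the factorizations shows that $\sum_i(r_i+1)$ obeys the bound of Theorem 6. Thus no choice of branching variables and cell relaxations improves the exponent, provided that they are fixed before the last numerator is known.

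**Remark 2.** The proof uses only Lemma 6 and the equalities $\varphi(x^k)=0$. Both hold for $\sum_{i<p}(u_i-v_i^2)$. So the same lower bound holds for concave quadratic objectives whose Hessian has rank $p-1$.

## 4. Conclusions

For a fixed number $p$ of ratios with normalized data, we have determined the worst-case accuracy exponent of semidefinite relaxations that serve all choices of the last numerator. It equals $(p-1)/2$, and the SOCP construction of [10] attains it with blocks of order at most two. The lower bound follows from a lifting theorem with the exact exponent and from quartics of almost full sum-of-squares degree. Two questions remain. One is whether the factor $\epsilon^{\delta}$ in Theorem 6 can be replaced by a negative power of $\log(1/\epsilon)$. The other is how fast $\Delta$ must grow with $1/\delta$ in Theorem 5, since the compactness argument of Lemma 5 gives no explicit rate.

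## Use of AI tools declaration

This article, including its proofs, was produced by an AI system.
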